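\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\Tf}{T_{\rm first}}
\newcommand{\Tl}{T_{\rm last}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\textit{Proof:}}{\hfill $\blacksquare$\par\medskip}

\title{The Worst-Case Value of a Pursuit-Evasion Game\\ with Intermittent Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

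\begin{document}
\maketitle

\begin{abstract}
\textit{We study Maity's planar pursuit-evasion game, in which a faster pursuer may sense the evader a limited number of times and moves along the last sensed line of sight. We improve the known upper bound on the value to an explicit formula. For a pursuer that does not randomize, the formula is the exact value for every initial distance, horizon and sensing budget. For a pursuer that may randomize, it is exact everywhere when no request remains, including the region that Maity left open, and it is exact for every budget outside an explicit band of initial distances. Inside that band it gives the smallest final distance that bounds the value for all admissible convex pay-offs at once. We also show that a deterministic pursuer with a free heading gains a further term that is logarithmic in the horizon. The coefficient of this term is sharp when the capture radius is small.}
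\end{abstract}

\textit{\textbf{keywords -}} Pursuit-evasion, intermittent sensing, value function.

\section{Introduction}

In a classical pursuit-evasion game \cite{isaacs}, each player sees the other at all times. When measurements are scarce, the pursuer must also decide when to look. Games in which observation is available only part of the time go back to Melikyan and Chernous'ko \cite{melikyan}. More recent work treats self-triggered pursuit \cite{aleem} and linear-quadratic games with costly or intermittent measurements \cite{huang, maityLQ}.

Maity \cite{maity} formulated a simple-motion game with a capture radius, a finite horizon and a budget of sensing requests. The main theorem of \cite{maity} bounds the value from above. It uses a pursuer that goes to the last sensed location and spends all of its spare time waiting there before the first request. The bound is stated to be tight outside a thin region $\Omega_0$, and improving it in $\Omega_0$ is posed as an open problem.

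The closest later work is that of Maity, Von Moll, Shishika and Dorothy \cite{mvsd}. They consider one interval between two requests and a pursuer that moves on a line at constant speed. They show that the evader's best response may slide along the capture circle, and they compute the sliding time as an elliptic integral. Our analysis of a single interval builds on their path. They do not treat the pursuer's choice of speed or the game with several intervals.

The contributions of this work are as follows. (i) We find the smallest final distance that a pursuer in the model of \cite{maity} can guarantee, for all parameters. The spare time is best spent entirely in the first interval or entirely in the last one. (ii) For a randomizing pursuer, we prove that the resulting bound is the best one of its form. It is the exact value when no request remains, and for every budget outside an explicit band. (iii) We determine where the new bound is strictly below that of \cite{maity}. This also happens outside $\Omega_0$, so the tightness statement there needs correction. (iv) For a deterministic pursuer and a small capture radius, we compute the cost of the heading restriction, up to an additive error of the order of that radius.

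Sec.~\ref{sec:prelim} recalls the existing bound, and Sec.~\ref{sec:form} defines the game. Sec.~\ref{sec:analysis} contains the main theorem. Sec.~\ref{sec:free} treats free headings, and Sec.~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Existing and Preliminary Results}\label{sec:prelim}

The pursuer and the evader move in $\R^2$ according to
\[
\dot\x_p=\vv_p,\qquad \dot\x_e=\vv_e,\qquad \|\vv_p\|\le 1,\qquad \|\vv_e\|\le\nu,
\]
where $0<\nu<1$. Capture occurs when their distance falls to the capture radius $r>0$. A \emph{state} $(\rho,\tau,\ell)$ consists of the distance $\rho>r$ at a moment when both locations are known, the remaining time $\tau$, and the number $\ell$ of remaining requests. The requests divide the remaining time into at most $\ell+1$ \emph{legs}. We write $[x]^+=\max\{x,0\}$ and
\[
\kappa=\sqrt{1+\nu^2},\quad \mu=\sqrt{1-\nu^2},\quad S_\ell=\frac{1-\nu^{\ell+1}}{1-\nu},\quad \sigma_\ell=\frac{S_\ell}{\nu^{\ell+1}},\quad m=\nu^{\ell+1}\rho .
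\]
In particular, $S_{-1}=0$.

The strategy of \cite{maity} rests on the following \emph{basic schedule} with parameter $\bar\rho$. The legs have lengths $\bar\rho,\nu\bar\rho,\nu^2\bar\rho,\dots$. In each leg the pursuer goes at full speed to the last sensed location and waits there until the leg ends. If the initial distance is at most $\bar\rho$, then by induction the distance after $k$ legs is at most $\nu^k\bar\rho$. At time $s$ of the next leg it is at most $\nu^k\bar\rho-s+\nu s$. Hence, throughout the schedule,
\begin{equation}\label{eq:basic}
\|\x_e(t)-\x_p(t)\|\le\bar\rho-(1-\nu)t .
\end{equation}
Conversely, an evader that \emph{flees} at full speed along the initial line of sight keeps the distance at least $\rho-(1-\nu)t$. The only difficult states are therefore those of the \emph{slack region}
\[
\Sl=\{(\rho,\tau,\ell):\ m>r,\ \tau>S_\ell\rho\},
\]
where the basic schedule ends early without ensuring capture. Theorem~1 of \cite{maity} amounts to saying that the pursuer can capture or finish within distance
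\begin{equation}\label{eq:old}
\bar D=\begin{cases}\tau/\sigma_\ell, & \text{on }\Sl,\\ \max\{r,\ \rho-(1-\nu)\tau\}, & \text{otherwise.}\end{cases}
\end{equation}
The region left open there is $\Omega_0=\{\tau\ge\rho,\ r<\nu\rho\le\kappa r\}$.

The bound \eqref{eq:old} lets the distance grow at the rate $\nu$ during the spare time. At short range the pursuer can force slower growth by overshooting the last sensed location, because the evader must go around the capture disk. The time needed per unit of growth will turn out to be
\begin{equation}\label{eq:b}
b(x)=\max\Big\{\beta(x),\frac1\nu\Big\},\qquad
\beta(x)=\frac{1}{1-\nu^2}\bigg(\sqrt{\frac{x^2-\nu^2r^2}{x^2-r^2}}-\nu\bigg),\qquad x>r .
\end{equation}
The function $\beta$ is positive, strictly decreasing and integrable near $r$, and $\beta(\kappa r)=1/\nu$. For $d\ge\nu\rho\ge r$ and $y\ge r$, define
\begin{equation}\label{eq:T}
T(\rho,d)=\rho+\int_{\nu\rho}^{d}b(x)\,dx,\qquad H(y)=\int_y^\infty\Big(b(x)-\frac1\nu\Big)dx .
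\end{equation}
Then $T$ is strictly increasing in $d$ and non-increasing in $\rho$, and $H(y)=0$ for $y\ge\kappa r$. Finally, let
\[
r_*=\kappa r+\nu^2r\Big[\frac12\artanh\nu-\frac1\kappa\Big]^+ .
\]
The expression in brackets increases with $\nu$ and is negative at $\nu=0.9$. Thus $r_*=\kappa r$ for all $\nu\le0.9$.

\section{Problem Formulation}\label{sec:form}

Let the \emph{outcome} $X$ be $r$ if capture occurs, and the final distance otherwise. The pay-off is $J=\phi(X)$, which the pursuer minimizes. The following two assumptions are those of \cite{maity}.

\begin{assumption}\label{as:phi}
The function $\phi:\R\to\R_+$ is convex and non-decreasing, and $\phi(x)=0$ if and only if $x\le r$.
\end{assumption}

Such a $\phi$ is called admissible. It is continuous, and it is strictly increasing on $[r,\infty)$.

\begin{assumption}\label{as:ray}
During each leg, $\vv_p(t)=\gamma(t)\ee$. Here $\ee$ is the unit vector from the pursuer to the evader at the start of the leg, and the pursuer chooses the measurable speed profile $\gamma(t)\in[0,1]$.
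\end{assumption}

The evader observes the pursuer's motion and requests as they occur. The pursuer learns nothing during a leg. A pure strategy of the pursuer therefore selects, at the start of each leg, its motion and the length of the leg as measurable functions of the past measurements. A randomized strategy is a privately drawn pure strategy. As in \cite{maity}, the value is
\[
V(\rho,\tau,\ell)=\inf_{\text{pursuer}}\ \sup_{\text{evader}}\ \E[J],
\]
where both players may randomize. The \emph{worst-case value} $V^{\rm det}$ is the same quantity with the infimum restricted to pure strategies. Clearly $V\le V^{\rm det}$. The bound of \cite{maity} reads $V\le\phi(\bar D)$.

\section{Analysis of the Game}\label{sec:analysis}

Assumptions~\ref{as:phi} and~\ref{as:ray} hold throughout this section. The first two lemmas show that $T(\rho,d)$ is the length of the longest leg after which the pursuer can guarantee distance $d$.

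\begin{lemma}\label{lem:P}
Let $d\ge\nu\rho>r$. From any initial distance at most $\rho$, there is a speed profile under which the evader is captured by time $T(\rho,d)$ or is within distance $d$ at that time. \hfill$\triangle$
\end{lemma}
\begin{proof} See Appendix~\ref{ap:P}. \end{proof}

The proof identifies the profile. From distance $\rho$ with $\nu\rho<\kappa r$, the pursuer runs at full speed, past the last sensed location, until time $T(\rho,\min\{d,\kappa r\})$. Only then does it wait.

\begin{lemma}\label{lem:E}
Let $d\ge\nu\rho\ge r$ and $d>r$, and ignore termination by capture. From distance $\rho$, the evader has an open-loop path such that, for every speed profile, the distance $y(t)$ satisfies:
\begin{itemize}
\item[(i)] $y(t)\ge r$ for all $t\ge0$;
\item[(ii)] $y(t)\ge d$ for all $t\ge T(\rho,d)$;
\item[(iii)] if $d\ge r_*$, then $T(\rho,d)-t\ge\nu H(y(t))$ for all $t\le T(\rho,d)$. \hfill$\triangle$
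\end{itemize}
\end{lemma}
\begin{proof} See Appendix~\ref{ap:E}. \end{proof}

Touching the capture circle counts as capture, so we will apply Lemma~\ref{lem:E} with a radius slightly larger than $r$. Part (iii) protects the evader against a request made at an unexpected time.

Next, the pursuer must divide its spare time among the legs. For $d\ge m>r$, define
\begin{equation}\label{eq:FL}
\Tf(d)=T\Big(\rho,\frac{d}{\nu^{\ell}}\Big)+S_{\ell-1}\frac{d}{\nu^\ell},\qquad
\Tl(d)=S_{\ell-1}\rho+T(\nu^\ell\rho,d).
\end{equation}
These are the total durations when all the spare time is placed in the first leg or in the last leg, respectively.

\begin{lemma}\label{lem:alloc}
Let $m>r$, $\rho_0=\rho$, $\rho_{\ell+1}=d$, and $\rho_{k+1}\ge\nu\rho_k$ for $0\le k\le\ell$. Then
$\sum_{k=0}^{\ell}T(\rho_k,\rho_{k+1})\le\max\{\Tf(d),\Tl(d)\}$. \hfill$\triangle$
\end{lemma}
\begin{proof} See Appendix~\ref{ap:alloc}. \end{proof}

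Both functions in \eqref{eq:FL} equal $S_\ell\rho$ at $d=m$, and both increase strictly and continuously to infinity. On $\Sl$ we may thus define $D=D(\rho,\tau,\ell)>m$ as the unique solution of
\begin{equation}\label{eq:D}
\max\{\Tf(D),\ \Tl(D)\}=\tau .
\end{equation}
Outside $\Sl$ we set $D=\bar D$. We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:phi} and~\ref{as:ray}, the following hold at every state $(\rho,\tau,\ell)$.
\begin{itemize}
\item[(a)] $V\le V^{\rm det}=\phi(D)$, and a pure strategy that does not depend on $\phi$ guarantees $X\le D$.
\item[(b)] For every $d\in[r,D)$ there is an admissible $\phi$ for which $V>\phi(d)$.
\item[(c)] $V=\phi(D)$ if $\ell=0$, or if the state is not in $\Sl$, or if $\nu^{\ell+1}\rho\ge r_*$.
\item[(d)] If the state is in $\Sl$ and $\underline D\triangleq\bar D-\nu H(m)/S_\ell$ exceeds $r_*$, then $V\ge\phi(\underline D)$. \hfill$\triangle$
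\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{ap:main}. \end{proof}

Part (c) determines $V(\rho,\tau,0)$ on all of $\Omega_0$. The next result compares the new bound with the old one.

\begin{corollary}\label{cor:compare}
On $\Sl$ we have $D\le\bar D$. The inequality is strict if and only if
\begin{equation}\label{eq:strict}
\nu\rho<\kappa r\qquad\text{or}\qquad\int_m^{\bar D}b(x)\,dx>\tau-S_\ell\rho .
\end{equation}
For every $\nu$, $\ell$ and admissible $\phi$, the ratio $\phi(\bar D)/\phi(D)$ is unbounded on $\Sl$. \hfill$\triangle$
\end{corollary}
\begin{proof}
From \eqref{eq:T} and \eqref{eq:FL},
\[
\Tf(\bar D)=\tau+\int_{\nu\rho}^{\bar D/\nu^\ell}\Big(b-\frac1\nu\Big),\qquad \Tl(\bar D)=S_\ell\rho+\int_m^{\bar D}b .
\]
This gives the first two claims. Now fix $h=\tau-S_\ell\rho>0$ and let $m\downarrow r$. Then $\bar D-r\to h/\sigma_\ell$, and the root of $\Tl=\tau$ tends to the number $d_1$ defined by $\int_r^{d_1}b=h$. By \eqref{eq:b}, $b(x)\sim\mu^{-1}\sqrt{r/(2(x-r))}$ as $x\downarrow r$. Hence
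\begin{equation}\label{eq:d1}
d_1-r\sim\frac{\mu^2h^2}{2r}\qquad\text{as }h\downarrow0 .
\end{equation}
So $(\bar D-r)/(D-r)$ is unbounded. By convexity, $\phi(\bar D)/\phi(D)$ is at least this ratio.
\end{proof}

\begin{remark}
If $\nu^\ell\kappa\le1$, no state of $\Sl$ lies in $\Omega_0$, yet \eqref{eq:strict} holds at some of them. The bound of \cite{maity} is therefore valid but not always tight outside $\Omega_0$. For example, take $\nu=0.7$, $r=1$, $\phi(x)=[x-1]^+$ and $(\rho,\tau,\ell)=(2.05,\,3.6,\,1)$. Then $\phi(\bar D)\approx0.038$, whereas $\phi(D)\approx0.018$. The better strategy makes its request without waiting, contrary to \cite[Remark~4]{maity}. \hfill$\triangle$
\end{remark}

Theorem~\ref{thm:main}(c) omits the states of $\Sl$ with $\ell\ge1$ in the band $r<\nu^{\ell+1}\rho<r_*$. Some exception is necessary, because a random sensing time can help the pursuer.

\begin{proposition}\label{prop:rand}
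For every $\nu$, every $\ell\ge1$ and every admissible $\phi$, there is a state in $\Sl$ at which $V<\phi(D)$. \hfill$\triangle$
\end{proposition}
\begin{proof} See Appendix~\ref{ap:rand}. \end{proof}

\begin{remark}
By Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:rand}, for $\ell\ge1$ no function $F$ of the state satisfies $V=\phi(F)$ at all states for all admissible $\phi$. We do not determine $V$ for an individual $\phi$ inside the band. When Theorem~\ref{thm:main}(d) applies, it places $V$ between $\phi(\underline D)$ and $\phi(D)$, and \eqref{eq:Hbound} below gives $D-\underline D\le\frac{\nu r}{2S_\ell}\artanh\nu$. \hfill$\triangle$
\end{remark}

\section{Performance degradation due to the heading restriction}\label{sec:free}

We now drop Assumption~\ref{as:ray}. Let $D^{\rm free}$ be the infimum, over pure pursuer strategies with arbitrary headings, of the supremum of $X$ over the evader's strategies. Under Assumption~\ref{as:ray} and for $m\ge r_*$, the distance $\bar D$ is optimal for every horizon. A free pursuer can do better by spiralling along the boundary of the disk that the evader can reach. This maneuver is classical in search theory; see \cite{francos} for its use against evaders that know the search plan. We compute its gain and give a matching lower bound. Put
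\[
\omega=\frac{\sqrt{1-\nu^2}}{\pi\nu},\qquad W(\rho,t)=\nu t-\omega r\log\frac t\rho .
\]

\begin{lemma}\label{lem:free}
There is a constant $C_0=C_0(\nu)$ such that the following hold for every leg of length $t\ge\rho$ that starts at distance $\rho>r$.
\begin{itemize}
\item[(i)] Some pursuer path ends within distance $W(\rho,t)+C_0r$ of every evader that it does not capture.
\item[(ii)] If $\rho\ge C_0r(1+\log(t/\rho))$, then for every pursuer path there is an evader path that avoids capture and ends at distance at least $W(\rho,t)-C_0r$. \hfill$\triangle$
\end{itemize}
\end{lemma}
\begin{proof} See Appendix~\ref{ap:freelem}. \end{proof}

\begin{theorem}\label{thm:free}
There is a constant $C=C(\nu,\ell)$ such that, on $\Sl$ and with $\Lambda=\log(\tau/\rho)$,
\[
D^{\rm free}\le\bar D-\frac{\nu^\ell}{S_\ell}\,\omega r\Lambda+Cr .
\]
If in addition $\rho\ge Cr(1+\Lambda)$, then $D^{\rm free}\ge\bar D-\frac{\nu^\ell}{S_\ell}\,\omega r\Lambda-Cr$. \hfill$\triangle$
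\end{theorem}
\begin{proof} See Appendix~\ref{ap:freethm}. \end{proof}

\section{Conclusions}\label{sec:concl}

We determined the worst-case value of the game of \cite{maity} for all parameters. An optimal pure strategy places all the spare time in the first leg or in the last one, and it overshoots the last sensed location if that leg starts at short range. The same formula gives the value for a randomizing pursuer, except possibly when $\ell\ge1$ and $r<\nu^{\ell+1}\rho<r_*$. Finding that value for a given pay-off inside this band remains open. So does the exact value with free headings.

\appendix

\section{Geometry of a Single Leg}\label{ap:geom}

Choose coordinates with $\ee=(1,0)$ and let $\z=\x_e-\x_p$. Then $\z(0)=\rho\ee$ and $\dot\z=\vv_e-\gamma\ee$. For $x>r$, define
\[
\theta(x)=\arccos\frac{\nu r}{x},\qquad\alpha(x)=\theta(x)+\arccos\frac rx ,
\]
and let $\nn(x)$ and $\uu(x)$ be the unit vectors with polar angles $\theta(x)$ and $\alpha(x)$. Put $p=\sqrt{x^2-\nu^2r^2}$ and $q=q(x)=\sqrt{x^2-r^2}$. The addition formulas give $\cos\alpha=(\nu r^2-pq)/x^2$ and $\sin\alpha=r(p+\nu q)/x^2$. Since $p^2-\nu^2q^2=(1-\nu^2)x^2$, we get
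\begin{equation}\label{eq:id}
\nu-\cos\alpha=\frac{q(p+\nu q)}{x^2}=\frac{q\sin\alpha}{r}=\frac1\beta .
\end{equation}
The angle $\alpha$ increases from $\arccos\nu$ to $\pi$, and $\alpha(\kappa r)=\pi/2$.

The line $\Gamma_x=\{\z:\langle\nn(x),\z\rangle=r\}$ touches the capture circle at $r\nn(x)$. It contains the points $(x/\nu)\ee$ and $x\uu(x)$, which lie on opposite sides of the contact point. Hence $\nu\uu(x)-\ee$ is parallel to $\Gamma_x$ and points counterclockwise.

Let $x_0=\nu\rho>r$, and define the affine functions
\[
L_x(\z)=\int_{x_0}^x\beta+\beta(x)\big(\langle\uu(x),\z\rangle-x\big).
\]
By \eqref{eq:id}, $L_{x_0}(\rho\ee)=-\rho$, and
\begin{equation}\label{eq:rate}
\langle\nabla L_x,\ \vv-\ee\rangle\le1\quad\text{for }\|\vv\|\le\nu,\quad\text{with equality for }\vv=\nu\uu(x).
\end{equation}
We also have
\begin{equation}\label{eq:env}
\partial_xL_x(\z)=0\qquad\text{for }\z\in\Gamma_x .
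\end{equation}
Indeed, $\partial_xL_x$ is affine in $\z$. It vanishes at $\z=x\uu(x)$, because $\langle\uu',\uu\rangle=0$. Its derivative along $\Gamma_x$ is $\langle(\beta\uu)',\nu\uu-\ee\rangle$, and differentiating the identity $\langle\beta\uu,\nu\uu-\ee\rangle=1$ shows that this is zero.

\section{Proof of Lemma~\ref{lem:P}}\label{ap:P}

Assume first that the initial distance is exactly $\rho$. Let $\gamma\equiv1$ and $t\ge\rho$. Suppose that the evader is not captured on $[0,t]$ and that $R=\|\z(t)\|>x_0$. We claim that
\begin{equation}\label{eq:claim}
\int_{x_0}^R\beta\le t-\rho .
\end{equation}
Replacing the second coordinate of $\z$ by its absolute value, we may assume that the polar angle $\psi(s)$ of $\z(s)$ stays in $[0,\pi]$.

\textbf{Case 1: $\psi(t)\le\alpha(x_0)$.} Projecting the inequality $\|\z(t)+(t-\rho)\ee\|\le\nu t$ on the direction of $\z(t)$ gives
\[
R\le\nu t-(t-\rho)\cos\alpha(x_0)=x_0+(t-\rho)/\beta(x_0).
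\]
Since $\beta$ decreases, \eqref{eq:claim} follows.

\textbf{Case 2: $\psi(t)>\alpha(x_0)$.} Take any $x'>x_0$ with $\alpha(x')\le\psi(t)$. Define $\xi(s)\in[x_0,x']$ by letting $\theta(\xi(s))$ be the point of $[\theta(x_0),\theta(x')]$ nearest to
\[
\psi(s)+\arccos\big(r/\|\z(s)\|\big).
\]
The function $\xi$ is Lipschitz, because $\|\z\|>r$ on the compact interval $[0,t]$. Moreover, $\xi(0)=x_0$ and $\xi(t)=x'$. Where $x_0<\xi<x'$, we have $\z\in\Gamma_\xi$. On the remaining set, $\dot\xi=0$ almost everywhere. So \eqref{eq:rate} and \eqref{eq:env} give $\frac{d}{ds}L_{\xi(s)}(\z(s))\le1$ almost everywhere, and $L_{x'}(\z(t))\le t-\rho$.

The concave function $y\mapsto\int_{x_0}^y\beta$ lies below its tangent at $x'$. Therefore
\[
\int_{x_0}^{\langle\uu(x'),\z(t)\rangle}\beta\le L_{x'}(\z(t))\le t-\rho
\]
whenever the upper limit exceeds $r$. If $\psi(t)<\pi$, choose $x'$ with $\alpha(x')=\psi(t)$. If $\psi(t)=\pi$, let $x'\to\infty$. In both cases \eqref{eq:claim} follows.

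Now let $x_1=\max\{x_0,\min\{d,\kappa r\}\}$. The pursuer moves at full speed until time $T(\rho,x_1)=\rho+\int_{x_0}^{x_1}\beta$ and then stops. By \eqref{eq:claim}, an uncaptured evader is within distance $x_1$ at that time. The rest of the leg lasts $(d-x_1)/\nu$, so the final distance is at most $d$.

Finally, let the initial distance be $\rho'<\rho$. If $\nu\rho'\le r$, moving to the sensed location captures the evader by time $\rho'$. Otherwise $\rho'\le T(\rho,d)\le T(\rho',d)$. Then $T(\rho,d)=T(\rho',d')$ for some $d'\in[\nu\rho',d]$, and the case already proved applies. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:E}}\label{ap:E}

For an open-loop evader path, let $\z^*$ be the relative position when $\gamma\equiv1$. Under any other profile, $\z-\z^*$ is a non-negative multiple of $\ee$. Thus $\|\z\|\ge\|\z^*\|$ as long as the first coordinate of $\z^*$ is non-negative. Again let $x_0=\nu\rho$.

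\textbf{Parts (i) and (ii).} If $x_0\ge\kappa r$, the evader moves perpendicularly, so that $\z^*(t)=(\rho-t,\nu t)$. For $t\le\rho$ we have $\|\z\|\ge\|\z^*\|\ge\nu\rho/\kappa\ge r$. At all times $\|\z\|\ge\nu t$. Since $T(\rho,d)=d/\nu$, both parts follow.

If $x_0<\kappa r$, put $x_1=\min\{d,\kappa r\}$ and use the three-phase path of \cite{mvsd}, at full speed. The evader keeps the heading $\uu(x_0)$ until $\z^*=r\nn(x_0)$. It then slides along the circle, with heading $\uu(x)$ at the point $r\nn(x)$, until $x=x_1$. After that it keeps the heading $\uu(x_1)$ forever.

Let $\xi(s)$ be the parameter of the current heading. Then $\z^*\in\Gamma_\xi$ at all times, so $\frac{d}{ds}L_\xi(\z^*)=1$ by \eqref{eq:rate} and \eqref{eq:env}. Hence $\z^*$ reaches $x_1\uu(x_1)$ at the time
\[
t_1=\rho+\int_{x_0}^{x_1}\beta=T(\rho,x_1).
\]
For $x_0=r$ the path is still well defined, and this formula holds by continuity in $x_0$.

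Up to time $t_1$, we have $\|\z^*\|\ge r$, and the first coordinate of $\z^*$ decreases to $x_1\cos\alpha(x_1)\ge0$. So $\|\z\|\ge r$. For $t\ge t_1$,
\[
\|\z(t)\|\ge\langle\uu(x_1),\z(t)\rangle\ge\langle\uu(x_1),\z^*(t)\rangle=x_1+(t-t_1)/\beta(x_1).
\]
The right side increases with $t$ and equals $d$ at $t=T(\rho,d)$. This proves (i) and (ii).

\textbf{Part (iii).} We first estimate $H$. By \eqref{eq:id} and $x\,dx=q\,dq$, for $r\le y\le\kappa r$ we have
\[
\nu H(y)=\int_y^{\kappa r}\beta\cos\alpha\,dx=\int_{q(y)}^{\nu r}\frac rx\cot\alpha\,dq .
\]
The last integrand is non-negative and decreasing. So $H(y)\le\lambda H(r)$, where $\lambda=1-q(y)/(\nu r)\in[0,1]$. Next, use $r/x\le1$, integrate by parts, and substitute $c=\cos\alpha$ with the help of \eqref{eq:id}:
\begin{equation}\label{eq:Hbound}
\nu H(r)\le\int_0^{\nu r}\cot\alpha\,dq=r\int_0^\nu\frac{\nu-c}{(1-c^2)^2}\,dc=\frac{\nu r}{2}\artanh\nu .
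\end{equation}

Now let $d\ge r_*$. If $y(t)\ge\kappa r$, then $H(y(t))=0$ and there is nothing to prove. So assume $y=y(t)<\kappa r$.

On either of the two paths, the second coordinate of $\z$ reaches $\kappa r$ at time $t_1=T(\rho,d)-(d-\kappa r)/\nu$ and keeps growing. Hence $t<t_1$. For $0\le s\le\nu r/\kappa$, the vector $\z(t_1-s)$ has second coordinate $\kappa r-\nu s$ and first coordinate at least $s$. For the sliding path, this holds because the last phase starts at $(\nu r/\kappa,\,r/\kappa)$. For the perpendicular path, it holds because $t_1=\kappa r/\nu\le\rho$. Therefore
\[
y(t_1-s)^2\ge s^2+(\kappa r-\nu s)^2=r^2+(\nu r-\kappa s)^2 .
\]
It follows that $t_1-t\ge(\nu r-q(y))/\kappa=\lambda\nu r/\kappa$. By $d\ge r_*$ and \eqref{eq:Hbound},
\[
T(\rho,d)-t\ge\lambda\Big(\frac{d-\kappa r}{\nu}+\frac{\nu r}{\kappa}\Big)\ge\lambda\frac{\nu r}2\artanh\nu\ge\lambda\nu H(r)\ge\nu H(y).
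\]
This proves (iii). \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:alloc}}\label{ap:alloc}

We first show that $g(s)=e^sb(e^s)$ is convex for $s>\log r$. With $\zeta=r^2e^{-2s}<1$,
\[
\sqrt{\frac{1-\nu^2\zeta}{1-\zeta}}=\exp\sum_{j\ge1}\frac{1-\nu^{2j}}{2j}\zeta^j=1+\sum_{j\ge1}a_j\zeta^j,\qquad a_j\ge0 .
\]
Thus $(1-\nu^2)e^s\beta(e^s)=(1-\nu)e^s+\sum_ja_jr^{2j}e^{(1-2j)s}$ is convex. So $g$ is the maximum of two convex functions.

For $e^s>r/\nu$, put $G(s)=e^s+\int_{\nu e^s}^{e^s}b$. Its derivative $e^s+g(s)-g(s+\log\nu)$ is increasing, so $G$ is convex. We have $\rho_k\ge\nu^\ell\rho>r/\nu$ for $k\le\ell$. Regrouping the oriented integrals gives
\[
\sum_{k=0}^\ell T(\rho_k,\rho_{k+1})=\rho+\int_{\nu\rho}^db+\sum_{k=1}^\ell G(\log\rho_k).
\]

Write $\log\rho_k=s_k+y_k$ with $s_k=\log(\nu^k\rho)$, and let $Y=\log(d/m)$. The constraints become $0\le y_1\le\dots\le y_\ell\le Y$. A convex function on this simplex attains its maximum at a vertex. Vertex $j$, for $0\le j\le\ell$, has $y_k=0$ for $k\le j$ and $y_k=Y$ for $k>j$. Let $T_j$ be the value of the sum there. Then
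\[
T_j-T_{j-1}=G(s_j)-G(s_j+Y).
\]
Since $s_j$ decreases with $j$ and $G$ is convex, these differences are non-decreasing. The sequence $(T_j)$ is therefore convex, and its maximum is $T_0=\Tf(d)$ or $T_\ell=\Tl(d)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

Outside $\Sl$, the basic schedule with parameter $\rho$ either lasts until time $\tau$ or captures the evader. By \eqref{eq:basic}, it gives $X\le D$. Fleeing gives $X\ge D$ against every pursuer. All claims follow in this case, so from now on the state is in $\Sl$. For $r'\in(r,m)$, a prime on $T$, $\Tf$, $\Tl$, $H$, $D$ or $r_*$ means that it is computed with $r'$ in place of $r$. These quantities converge to the unprimed ones as $r'\downarrow r$.

\textbf{Step 1: the pursuer's strategy.} Suppose $\Tf(D)=\tau$. The pursuer uses Lemma~\ref{lem:P} in a first leg of length $T(\rho,D/\nu^\ell)$. It then plays $\ell$ legs of the basic schedule with parameter $D/\nu^\ell$.

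Otherwise $\Tl(D)=\tau$. The pursuer plays $\ell$ legs of the basic schedule with parameter $\rho$. It then uses Lemma~\ref{lem:P} in a last leg of length $T(\nu^\ell\rho,D)$. In both cases the total time is $\tau$ and $X\le D$.

\textbf{Step 2: parts (a) and (b).} Fix $\hat d\in[m,D)$. We construct finitely many evader strategies such that, against each pure pursuer strategy, at least one of them yields $X>\hat d$. The evader guesses the length of each leg; a similar use of guesses in place of information appears in \cite{schmidt}. Choose $r'\in(r,m)$ and $\delta>0$ with
\begin{equation}\label{eq:margin}
\max\{\Tf'(\hat d),\Tl'(\hat d)\}<\tau-(\ell+1)\delta .
\end{equation}

In leg $k$, which starts at distance $\rho_k$, the evader has $N=2+\lfloor\tau/\delta\rfloor$ options. One option is to flee. Option $i\in\{0,\dots,\lfloor\tau/\delta\rfloor\}$ is the path of Lemma~\ref{lem:E} for the radius $r'$ and the target $d$ defined by $T'(\rho_k,d)=\rho_k+i\delta$. If $\nu\rho_k\le r'$, every option means fleeing. Prescribing one option for each leg gives $N^{\ell+1}$ strategies.

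Fix a pure pursuer strategy. The length $t_k$ of leg $k$ is determined when the leg starts, so we can select the options inductively. If $t_k\le\rho_k$, select fleeing. Otherwise select $i=\lfloor(t_k-\rho_k)/\delta\rfloor$. By induction $\nu\rho_k\ge m>r'$, the evader is not captured, and
\[
\rho_{k+1}\ge\nu\rho_k,\qquad t_k\le T'(\rho_k,\rho_{k+1})+\delta .
\]
Unused requests are counted as final legs of length zero. Summing over $k$ and applying Lemma~\ref{lem:alloc} gives
\[
\tau-(\ell+1)\delta\le\max\{\Tf'(X),\Tl'(X)\}.
\]
By \eqref{eq:margin}, $X>\hat d$. Letting $\hat d\uparrow D$ and using Step~1 proves (a).

For (b), choose $\hat d>d$ and let the evader draw one of these strategies uniformly at random. Against any randomized pursuer, $X>\hat d$ with probability at least $N^{-\ell-1}$. For $\phi(x)=[x-r]^++K[x-d]^+$, we obtain $V\ge N^{-\ell-1}K(\hat d-d)$. This exceeds $\phi(d)=d-r$ when $K$ is large.

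\textbf{Step 3: part (d).} Fix $d\in(r_*,\underline D)$. Then $\tau>\sigma_\ell d+\nu^{-\ell}H(m)$. Choose $r'\in(r,m)$ with $d\ge r_*'$ and $\tau\ge\sigma_\ell d+\nu^{-\ell}H'(m)$. Call a state $(\tilde\rho,\tilde\tau,j)$, with $\tilde m=\nu^{j+1}\tilde\rho$, \emph{good} if
\[
\tilde m\ge d,\qquad\text{or}\qquad r'\le\tilde m<d\ \text{ and }\ \tilde\tau\ge\sigma_jd+\nu^{-j}H'(\tilde m).
\]
The initial state is good. For each good state we give an open-loop path that avoids capture, leads to a good state whenever the next request comes, and ends at distance at least $d$ if no request comes. Together these paths guarantee $X\ge d$ for every realization of the pursuer's play. Letting $d\uparrow\underline D$ then proves (d).

If $\tilde m\ge d$, the evader uses the constant heading $\uu=(\nu,\mu)$, as in \cite{maity}. Then $\langle\uu,\dot\z\rangle=\nu-\gamma\nu\ge0$. The distance stays at least $\nu\tilde\rho$, and all three properties follow.

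If $\tilde m<d$, multiply all lengths and times by $\nu^j$. In the scaled picture, the evader uses the path of Lemma~\ref{lem:E} with initial distance $\tilde m/\nu$, radius $r'$ and target $d$. The true distance stays at least $\nu^{-j}r'>r$. Since $d\ge\kappa r'$, the scaled arrival time is
\[
\hat T=T'(\tilde m/\nu,d)=d/\nu+H'(\tilde m).
\]
Because $\sigma_j=\sigma_{j-1}+\nu^{-j-1}$, goodness says that
\begin{equation}\label{eq:good}
\tilde\tau\ge\nu^{-j}\hat T+\sigma_{j-1}d .
\end{equation}
If no request comes, the final distance is at least $d$ by Lemma~\ref{lem:E}(ii).

Suppose that a request comes at scaled time $t$ and scaled distance $y\ge r'$. The value of $\tilde m$ in the new state is exactly $y$. If $y\ge d$, that state is good. If $y<d$, then $t<\hat T$ by Lemma~\ref{lem:E}(ii). By \eqref{eq:good} and Lemma~\ref{lem:E}(iii), the remaining time is
\[
\tilde\tau-\nu^{-j}t\ge\sigma_{j-1}d+\nu^{-j}(\hat T-t)\ge\sigma_{j-1}d+\nu^{-(j-1)}H'(y).
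\]
So the new state is good in this case too.

\textbf{Step 4: part (c).} If $\ell=0$, then $T'(\rho,D')=\tau$. Lemma~\ref{lem:E} with radius $r'$ guarantees $X\ge D'$ against every speed profile, and $D'\to D$ as $r'\downarrow r$. If $m\ge r_*$, then $H(m)=0$ and $\underline D=\bar D>m\ge r_*$. Parts (a) and (d) give $\phi(\bar D)\le V\le\phi(D)$. Also $D\le\bar D$, because $\Tf(\bar D)\ge\tau$. Hence $V=\phi(D)$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:rand}}\label{ap:rand}

Let $\hat\rho=r/\nu^{\ell+1}$ and $R=\nu\hat\rho>r$. Consider the state with $\rho=\hat\rho+\varepsilon^2$ and $\tau=S_\ell\hat\rho+h$. Here $h>0$ is small and fixed, and $\varepsilon\downarrow0$. Let $d_1$ be as in \eqref{eq:d1}, and put
\[
d_2=r-R+\nu h+\sqrt{R^2-2\nu Rh+h^2},\qquad\text{so that}\qquad d_2-r\sim\frac{\mu^2h^2}{2R}\quad(h\downarrow0).
\]
As $\varepsilon\downarrow0$, the root of $\Tl=\tau$ tends to $d_1$. The root of $\Tf=\tau$ tends to a limit that is at least $r+\nu^\ell h/(b(R)+S_{\ell-1})$. By \eqref{eq:d1}, we can fix $h$ so small that $r<d_2<d_1$ and $D\to d_1$. Let $M$ bound the pay-off for all small $\varepsilon$, and fix $\eta\in(0,1)$ with $\eta M<\phi(d_1)$.

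The pursuer moves at full speed. With probability $1-\eta$ it makes an \emph{early} first request at time $\hat\rho-\varepsilon$. With probability $\eta$ it makes a \emph{late} one at time $\hat\rho+h$. Afterwards it follows Theorem~\ref{thm:main}(a).

The relative position $\z=\z(\hat\rho-\varepsilon)$ is independent of this choice. We condition on it, assuming that capture has not yet occurred. If $\|\z\|\le R$, the early request leads to capture, so the expected pay-off is at most $\eta M$.

Let $\|\z\|>R$, and let $\psi$ be the polar angle of $\z$. From $\|\z-(\varepsilon+\varepsilon^2)\ee\|\le R-\nu\varepsilon$ we get $\|\z\|=R+o(1)$. Projecting the same inequality on the direction of $\z$ gives $\cos\psi>\nu/(1+\varepsilon)$.

After the early request, the remaining time is $S_{\ell-1}R+h+\varepsilon$. The function $\Tl$ of the new state then shows that $X\le d_1+o(1)$. At the late request, the distance is
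\[
\rho'\le\|\z-(h+\varepsilon)\ee\|+\nu(h+\varepsilon)\le d_2+R-r+o(1),
\]
and the remaining time is $S_{\ell-1}R$. This state is outside $\Sl$, so $X\le\max\{r,\rho'-R+r\}\le d_2+o(1)$.

All error terms are uniform in the evader's play. Therefore
\[
V\le\max\{\eta M,\ (1-\eta)\phi(d_1)+\eta\phi(d_2)\}+o(1).
\]
The maximum is strictly less than $\phi(d_1)=\lim\phi(D)$. So $V<\phi(D)$ for small $\varepsilon$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:free}}\label{ap:freelem}

Place the origin at the evader's initial location. The \emph{lag} of a point $\y$ at time $s$ is $\nu s-\|\y\|$. The evader's lag is non-negative and non-decreasing. Implied constants depend only on $\nu$.

\textbf{Part (i).} The pursuer first moves radially so that its lag is $r$ at time $s_0=3\rho/\nu$. It then makes turns $i=0,1,\dots$. Turn $i$ starts at a time $s_i$, with lag $(2i+1)r$ and radius $P_i$, where $P_0=3\rho-r\ge2r$. The pursuer moves with radial speed $\nu$ and tangential speed $\mu$ until its polar angle has grown by $2\pi+\delta_i$, where $\delta_i=2\sqrt{r/(P_i-r)}$. It then rests for time $2r/\nu$.

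We show by induction that an uncaptured evader has lag at least $2ir$ at time $s_i$. Suppose that its lag is still at most $(2i+2)r$ when the spiral of turn $i$ ends. Then the radii of the two players differ by at most $r$ throughout that spiral. The evader's radial and tangential velocities satisfy $v_{\rm tan}^2\le\nu^2-v_{\rm rad}^2\le2\nu(\nu-v_{\rm rad})$, so $\int v_{\rm tan}^2\le4\nu r$ over the spiral. By the Cauchy--Schwarz inequality, its polar angle changes by at most
\[
\Big(4\nu r\int_0^\infty\frac{ds}{(P_i-r+\nu s)^2}\Big)^{1/2}=\delta_i .
\]
So the two polar angles agree modulo $2\pi$ at some moment, and the evader is captured. This completes the induction.

We have $P_{i+1}=P_i\exp(\nu(2\pi+\delta_i)/\mu)$. Hence $\sum_i\delta_i=O(1)$ and $P_k=O(\rho e^{2\pi\nu k/\mu})$. After $k$ turns the pursuer can be at the origin by time $s_k+P_k$. This time is also $O(\rho e^{2\pi\nu k/\mu})$, because $\nu s_k=P_k+(2k+1)r$.

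The pursuer makes the largest number $k\ge1$ of turns with $s_k+P_k\le t$, goes to the origin and waits. If there is no such $k$, it goes directly to the origin, and we set $k=0$. In either case $2k\ge\omega\log(t/\rho)-O(1)$, and the final distance is at most $\nu t-2kr$.

\textbf{Part (ii).} Let $A=2\omega r\log(t/\rho)+2C_1r$, where $C_1(\nu)$ is fixed below. For $C_0\ge C_1$ large enough, the hypothesis gives $A+2r\le\nu\rho/4$ and $r<(1-\nu)\rho/2$. Consider the evader paths
\[
s\mapsto[\nu s-a]^+(\cos\vartheta,\sin\vartheta),\qquad(\vartheta,a)\in Q=(\R/2\pi\mathbb Z)\times[0,A].
\]
None of them is captured by time $\rho/2$. We bound the area of the set $B\subseteq Q$ of paths captured by time $t$.

Let $a_p(s)$ be the pursuer's lag, and let $I=\{s\in[\rho/2,t]:-r\le a_p(s)\le A+r\}$. Put
\[
\mathbf N=(\cos\chi,\sin\chi),\qquad\y=\x_p(s)+r\mathbf N,\qquad w(s)=\frac1{\nu s-A-2r},
\]
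and let a hat denote normalization of a vector. For $s\in I$ we have $1/\|\y\|\le w(s)\le2/(\nu s)$ and $\|\hat\y-\hat\x_p\|=O(r/s)$.

The map $\Psi(s,\chi)=(\arg\y,\ \nu s-\|\y\|)$ is Lipschitz on $I\times[0,2\pi]$. The absolute value of its Jacobian is $r|\langle\vv_p-\nu\hat\y,\mathbf N\rangle|/\|\y\|$. Each point of $B$ equals $\Psi(s,\chi)$, where $(s,\chi)$ describes the first contact with the capture circle. At a first contact, $\langle\vv_p-\nu\hat\y,\mathbf N\rangle\ge0$ if $\x_p$ is differentiable at $s$. The other times contribute a null set. By the area formula,
\[
|B|\le\int_I\int_0^{2\pi}\frac{r[\langle\vv_p-\nu\hat\y,\mathbf N\rangle]^+}{\|\y\|}\,d\chi\,ds\le2r\int_I w(s)\Big(\|\vv_p-\nu\hat\x_p\|+O(r/s)\Big)ds .
\]

Since $\langle\vv_p,\hat\x_p\rangle=\nu-\dot a_p$, we have $\|\vv_p-\nu\hat\x_p\|^2\le\mu^2+2\nu\dot a_p$. The inequality $c\le(\mu^2+c^2)/(2\mu)$ then gives
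\[
\|\vv_p-\nu\hat\x_p\|\le\mu+\nu\dot a_p/\mu .
\]
Almost everywhere on $[\rho/2,t]$, the function $\dot a_p\mathbf 1_I$ is the derivative of $a_p$ truncated to $[-r,A+r]$. As $w$ is positive and decreasing, integration by parts gives $\int_Iw\dot a_p\le(A+2r)w(\rho/2)\le1$. Also $\int_Iw\le\nu^{-1}\log(4t/\rho)$ and $\int_Iw(s)(r/s)\,ds=O(1)$. Altogether,
\[
|B|\le2\pi\omega r\log(t/\rho)+C_2r,
\]
where $C_2$ does not depend on $C_1$.

Choose $C_1>C_2/(2\pi)$. Then $|B|<\pi A=|Q|/2$. The involution $(\vartheta,a)\mapsto(\vartheta+\pi,A-a)$ preserves area, so some point and its image both lie outside $B$. The two corresponding evaders survive and end $2\nu t-A$ apart. One of them is at distance at least $\nu t-A/2=W(\rho,t)-C_1r$ from the pursuer. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:free}}\label{ap:freethm}

Implied constants now depend on $\nu$ and $\ell$. The ratio $W(\rho,t)/r$ is bounded below for $t\ge\rho>r$. After enlarging $C_0$, we may thus assume $W+C_0r\ge0$.

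\textbf{Upper bound.} Let $\bar t=\tau/S_\ell>\rho$ and $g=\omega r\log(\bar t/\rho)-C_0r$, so that $g\le\nu\bar t$. If $g\le0$, then $\Lambda=O(1)$, and $D^{\rm free}\le\bar D$ suffices.

Otherwise, apply Lemma~\ref{lem:free}(i) in a first leg of length $t=(\tau+S_{\ell-1}g)/S_\ell\ge\bar t$. An uncaptured evader is then within distance $\bar\rho=\nu t-g=(\nu\tau-g)/S_\ell\ge0$, and the remaining time is exactly $S_{\ell-1}\bar\rho$. The basic schedule with parameter $\bar\rho$ gives
\[
X\le r+\nu^\ell\bar\rho=r+\bar D-\nu^\ell g/S_\ell .
\]
Since $g=\omega r\Lambda-O(r)$, this is the required bound.

\textbf{Lower bound.} Fix a pure pursuer strategy. At the start of leg $k$, at distance $\rho_k$, the pursuer's path and the length $t_k$ are determined. The evader flees if $t_k\le\rho_k$ and uses Lemma~\ref{lem:free}(ii) otherwise. Unused requests again count as legs of length zero. With $\hat t_k=\max\{t_k,\rho_k\}$ and $\lambda_k=\log(\hat t_k/\rho_k)$, both cases give
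\begin{equation}\label{eq:freeleg}
\rho_{k+1}\ge\nu\hat t_k-\omega r\lambda_k-C_0r .
\end{equation}

To justify this, we check by induction that $\rho_k\ge(\nu/2)^k\rho$. This bound implies $\lambda_k\le\Lambda+O(1)$. For large $C$, the hypothesis $\rho\ge Cr(1+\Lambda)$ then ensures that Lemma~\ref{lem:free}(ii) applies, that $\nu\rho_k>\max\{1,\omega\}r$, and that $\omega r\lambda_k+C_0r\le\nu\rho_k/2$. So the evader survives the leg, and $\rho_{k+1}\ge\frac\nu2e^{\lambda_k}\rho_k$. This completes the induction.

We may assume $X=\rho_{\ell+1}\le\bar D\le\tau$, since otherwise we are done. Multiplying the inequalities $\rho_{k+1}\ge\frac\nu2e^{\lambda_k}\rho_k$ gives $\sum_k\lambda_k\le\Lambda+O(1)$.

Next, $\hat t_k\ge\rho_k(1+\lambda_k)$ and $\nu\rho_k\ge\omega r$. So \eqref{eq:freeleg} yields $\rho_{k+1}\ge\nu\rho_k-C_0r$. Working backwards from the last leg, $\rho_{k+1}\le\nu^{k-\ell}X+O(r)$. Summing \eqref{eq:freeleg} over $k$, we obtain
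\[
\nu\tau\le\sum_{k=0}^\ell\nu\hat t_k\le\nu^{-\ell}S_\ell X+\omega r\Lambda+O(r).
\]
Solving for $X$ gives the claim. \hfill$\blacksquare$

\end{document}
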